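# Multistage Stochastic Optimization via Kernels and Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a kernel method that learns a policy for a convex multistage stochastic program from $N$ historical sample paths, in any dimension and under arbitrary dependence across stages. At each stage the method learns the state that should be handed to the next stage, as a function of the observed data and of a price. We prove that its expected cost exceeds the true optimum by at most a sum, over the stages, of a one-stage approximation error and an $O(N^{-1/2})$ term. Errors are therefore not amplified from stage to stage, although the method uses no exploration, coverage condition or conditional sampling. It makes one pass over the data, solves polynomially many one-stage convex programs, and satisfies every constraint on every path. We also prove that the price gives an exponential advantage. On a $T$-period procurement problem with independent data, ordinary kernel decision rules have a relative gap of order at least $1/\log N$, for every kernel, from $N=T$ until $N$ is exponential in $T$. The gap of the new method is $O(T^{3/2}\log N/\sqrt N)$.

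## 1 Introduction

Inventory control, energy storage and procurement all require decisions that are made in sequence while uncertainty unfolds. The decision maker usually knows the costs and constraints, but knows the uncertainty only through historical trajectories and side information. A retailer, for example, has the weekly sales of earlier products and their attributes, and must turn them into an ordering policy for a new product.

Bertsimas and Villalobos Carballo (2023) represent each decision as a function of the observed history in a reproducing kernel Hilbert space (RKHS). They train these functions by functional stochastic gradient descent (FSGD) and prove asymptotic optimality. Their analysis leaves open how much data is needed to approach the true optimum over a long horizon. The difficulty is that an optimal order depends on the stock on hand, and the stock is a nonsmooth function of the whole history. A decision rule must reproduce this function even when the demands are independent. Giving the stock to the kernel as an input avoids that burden, but makes training nonconvex.

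In this paper, we give the kernel a *price* as an input. The learned function returns the state that one would choose if states could be traded freely at that price. This target does not depend on the incoming state, so it depends on the history only through what the history predicts. A price adjustment step then reconciles the target with what is feasible. We prove that FSGD on these targets solves a $T$-stage problem with the combined error of $T-1$ one-stage problems.

### 1.1 Related Literature

Kernel gradient methods for closed-loop problems go back to Barty et al. (2009). Bertsimas and Koduri (2022) analyze RKHS decision rules for one-stage problems with covariates. Bertsimas and Villalobos Carballo (2023) treat many stages, using the sparse projections of Koppel et al. (2019). Their rate is measured against the best regularized rule in the RKHS, and constraints are handled by a penalty. Bodur and Luedtke (2022) impose a linear rule on the state variables only.

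Stochastic dual dynamic programming (Pereira and Pinto 1991) passes multipliers backward in time. For stagewise independent data, its iteration bound is polynomial in the horizon and exponential in the state dimension (Leclère 2026). Lan and Zhou (2021) propagate approximate subgradients, at a cost exponential in the horizon. Zhang and Jaillet (2025) and Cetin et al. (2025) remove that dependence for classes of convex problems, at a cost exponential in a power of the inverse accuracy. The last three methods need a conditional simulator. Park and Hanasusanto (2024) use historical data alone and obtain sample bounds polynomial in the horizon for Markov data, provided that an empirical dynamic program is solved.

Guarantees for fitted value iteration require coverage of the state space and a function class that is nearly closed under the Bellman operator (Munos and Szepesvári 2008). In general Markov decision processes, representing the optimal action-value function is not enough to avoid exponential complexity (Weisz et al. 2021). The closest positive results concern special structures. Tsitsiklis and Van Roy (2001) show that projection errors accumulate additively in optimal stopping. Nascimento and Powell (2013) prove asymptotic convergence without exploration for scalar storage problems with lookup tables.

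Our proof combines two known ideas. The first is the conjugate form of the Bellman equation, used for instance by Leclère et al. (2020). The second is defensive forecasting, in which a forecast is chosen so that its errors cannot correlate with given test functions (Vovk et al. 2005; Foster and Hart 2021). Our price adjustment solves an expected variational inequality in the sense of Zhang et al. (2025). The new step is to show that a single test function per stage, built from the target, controls the entire excess cost of the policy.

### 1.2 Contributions

1. We prove that one pass of FSGD gives a policy whose excess cost is at most a sum of one-stage approximation and estimation errors (Theorem 1). To the best of our knowledge, this is the first such guarantee for a polynomial-time method in convex multistage optimization with vector states and arbitrarily dependent data.

2. We show that the policy is feasible on every path and for every sample size. It also competes with every feasible ordinary kernel rule and is asymptotically optimal among all measurable policies (Corollary 1).

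3. We derive explicit rates that need no regularity of the optimal policy (Corollaries 2 and 3). We also show that the dependence on $T$ and $N$ in Theorem 1 cannot be improved (Proposition 1).

4. We prove that ordinary decision rules, with any kernel, can need exponentially many samples on a problem for which the proposed method needs polynomially many (Theorem 2 and Corollary 4).

Section 2 states the problem and Section 3 gives the formulation with prices. Section 4 presents the algorithm, and Sections 5 and 6 analyze its convergence and complexity. Section 7 compares it with ordinary decision rules. The proofs are in the appendices.

## 2 Problem Setting

The data are a random vector $z=(z_1,\dots,z_T)\in\mathcal Z$, where $z_t$ is revealed at the start of stage $t$. Thus $z_1$ contains the covariates, and $z_{t+1}$ contains the disturbance that follows decision $t$. A cost that depends on a final disturbance is modeled by appending one stage. The law of $z$ is unknown, and we observe independent sample paths $z^1,\dots,z^N$.

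At stage $t$ the decision maker inherits a state $s_{t-1}$, chooses a state $s_t\in S_t\subset\mathbb R^{d_t}$, and pays a known cost
$$c_t(s_{t-1},s_t,z_{1:t})\in\mathbb R\cup\{+\infty\}.$$
The initial state is fixed, so $S_0=\{s_0\}$. Infinite costs encode constraints, and decisions that do not affect later stages are minimized out inside $c_t$.

A policy $\sigma$ consists of functions $\sigma_t(z_{1:t})\in S_t$, with $\sigma_0=s_0$. It is *feasible* if all its stage costs are finite for every $z\in\mathcal Z$. The problem is
$$\mathcal E^*=\inf_{\sigma\text{ feasible}}\mathcal E(\sigma),\qquad \mathcal E(\sigma)=\mathbb E\sum_{t=1}^Tc_t(\sigma_{t-1},\sigma_t,z_{1:t}).\tag{1}$$

We usually suppress the argument $z_{1:t}$ in objects indexed by $t$. All functions are Borel. We write $\mathbb E_t$ for expectation given $z_{1:t}$, computed from fixed regular one-step conditional distributions, and $\mathbb E_0=\mathbb E$. The optimal cost-to-go functions are defined by
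$$G_T^*=0,\qquad G^*_{t-1}(s)=\mathbb E_{t-1}\min_{y\in S_t}\{c_t(s,y)+G_t^*(y)\}.\tag{2}$$
Under the assumptions of Section 5 they are bounded, convex and lower semicontinuous, and $G_0^*(s_0)=\mathcal E^*$ (Shapiro et al. 2014, Chapter 3).

## 3 Reproducing Kernel Hilbert Space Formulation with Prices

A price $p$ splits the minimization in (2) into two problems. The first is the *stage problem*
$$Q_t(s,p)=\min_{y\in S_t}\{c_t(s,y)+\langle p,y\rangle\},\tag{3}$$
which does not involve the unknown law. A *multiplier* of (3) is a vector $\pi$ such that
$$Q_t(s',p)\ge Q_t(s,p)+\langle\pi,s'-s\rangle\qquad\text{for all }s'\in S_{t-1}.\tag{4}$$
In a linear program it is a dual vector of the constraint that fixes the incoming state. Prices range over sets $P_t$ of diameter at most $\Delta_t$, with $P_T=\{0\}$.

The second is the *target problem*
$$\min_{y\in S_t}\{G_t^*(y)-\langle p,y\rangle\}.\tag{5}$$
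This is a one-stage convex problem with covariates $(p,z_{1:t})$, and the incoming state does not appear in it. In inventory control, its solution is the optimal stock level when stock can be bought and returned for one period at unit cost $-p$. If the data are Markov and $c_t$ depends on them only through $z_t$, the solution depends only on $(p,z_t)$.

We represent the solution of (5) in an RKHS. For $t<T$ and $i\le d_t$, let $K_{t,i}$ be a kernel on pairs $(p,z_{1:t})$. Let $\mathcal H_t$ be the product of the corresponding $d_t$ spaces, and fix a radius $B_t>0$.

The analysis applies to more comparisons than $G^*$, and we state it in that generality.

**Definition 1.** A *certificate* is a sequence of functions $G_t(y,z_{1:t})\in\mathbb R\cup\{+\infty\}$, $t=0,\dots,T$, that are proper, convex and lower semicontinuous in $y\in S_t$, are bounded where finite, and satisfy
$$G_T=0,\qquad G_{t-1}(s)\ge\mathbb E_{t-1}\inf_{y\in S_t}\{c_t(s,y)+G_t(y)\}.\tag{6}$$
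Its *value* is $G_0(s_0)$.

By (2), $G^*$ is a certificate of value $\mathcal E^*$. For a certificate $G$, the suboptimality of $y$ in the corresponding target problem is
$$\operatorname{gap}_t(y,p)=G_t(y)-\langle p,y\rangle-\min_{y'\in S_t}\{G_t(y')-\langle p,y'\rangle\}.$$

**Definition 2.** The *one-stage approximation error* of $G$ is
$$\alpha_t(G)=\inf_{f,Y}\ \mathbb E\sup_{p\in P_t}\Big\{\operatorname{gap}_t\big(Y(p),p\big)+\Delta_t\|Y(p)-f(p)\|\Big\}.\tag{7}$$
The infimum is over $f\in\mathcal H_t$ with $\|f\|_{\mathcal H_t}\le B_t$ and over maps $Y(p,z_{1:t})\in S_t$.

If $f$ takes values in $S_t$, one may choose $Y=f$. So $\alpha_t(G^*)$ measures how well the best kernel rule solves the one-stage problem (5). It does not involve the kernels or the errors of any other stage.

## 4 Price-Responsive Multistage Optimization with Kernels

The algorithm never evaluates $G^*$ or any other certificate. Below, $R_t$ bounds the norm of the points of $S_t$, and $\Pi$ denotes projection. We abbreviate $\frac1N\sum_{j=1}^N$ by $\operatorname{avg}_j$.

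### 4.1 Price Adjustment

Functions $f=(f_1,\dots,f_{T-1})$ define a policy $\sigma[f]$. At each stage, the policy adjusts the price according to the difference between the target and the solution of the stage problem. It then implements the average solution.

**Algorithm 1: the policy $\sigma[f]$.**

For $t=1,\dots,T-1$, given $s_{t-1}$ and $z_{1:t}$:

1. Start from a fixed price $p_t^1\in P_t$, and set $\gamma_t=\Delta_t/((B_t+R_t)\sqrt N)$.
2. For $j=1,\dots,N$, solve (3) at $(s_{t-1},p_t^j)$ to obtain a minimizer $y_t^j$ and a multiplier $\pi_t^j$. Set
$$p_t^{j+1}=\Pi_{P_t}\Big[p_t^j-\gamma_t\big(f_t(p_t^j,z_{1:t})-y_t^j\big)\Big].$$
3. Implement $s_t=\operatorname{avg}_jy_t^j$, and record $\pi_t=\operatorname{avg}_j\pi_t^j$.

At stage $T$, solve (3) once with $p=0$ to obtain $s_T$ and $\pi_T$.

The prices need not converge, and $f_t$ need not be monotone or continuous.

### 4.2 Functional Stochastic Gradient Descent

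A stochastic gradient of (5) would be a marginal cost-to-go minus $p$. We replace the marginal cost-to-go by the multiplier $\pi_{t+1}$ observed one stage later. For $x=(p,z_{1:t})$, this gives the direction
$$g_t=\big((\pi_{t+1}-p)_i\,K_{t,i}(x,\cdot)\big)_{i\le d_t}\in\mathcal H_t.\tag{8}$$
This direction is biased, because $\pi_{t+1}$ is computed from the current estimate $f_{t+1}$ and at a state that may be far from the target. Lemma 4 shows that the bias nevertheless adds no term to the total error.

### 4.3 The Algorithm

**Algorithm 2: training.**

Set $f_t^1=0$ and $\eta_t=B_t/(\Delta_t\sqrt N)$ for $t<T$. For $n=1,\dots,N$:

1. Run $\sigma[f^n]$ along the path $z^n$.
2. For each $t<T$, draw $j$ uniformly from $\{1,\dots,N\}$ and form $g_t^n$ from (8) with $p=p_t^j$.
3. Let $f_t^{n+1}$ be the projection of $f_t^n-\eta_tg_t^n$ onto the ball of radius $B_t$.
4. Optionally, replace $f_t^{n+1}$ by a sparser function in that ball at RKHS distance at most $B_t/(2N)$.

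Output $\hat\sigma=\sigma[f^n]$ for a uniformly random $n\in\{1,\dots,N\}$.

Step 4 allows the subspace projections of Koppel et al. (2019).

## 5 Convergence Analysis

We make three assumptions.

**Assumption 1.** The set $\mathcal Z$ is compact, and the sets $S_t$ and $P_t$ are nonempty, convex and compact. The bounds $R_t$ and $\Delta_t$ are positive, and $K_{t,i}(x,x)\le1$ for all $x$.

**Assumption 2.** Each $c_t$ is jointly convex and lower semicontinuous in $(s_{t-1},s_t)$, and is bounded on the set where it is finite.

**Assumption 3.** For every $z$, $s\in S_{t-1}$ and $p\in P_t$, problem (3) is feasible. A solver returns a minimizer and, for $t\ge2$, a multiplier in $P_{t-1}$. For $t=1$ it returns the multiplier $0$.

Assumption 3 requires relatively complete recourse and bounded multipliers. It holds in the following cases.

- If each $c_t$ is finite and $\Lambda$-Lipschitz in $s_{t-1}$, then so is $Q_t(\cdot,p)$. For $t<T$, one can take $P_t$ to be the ball of radius $\Lambda$.
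- The same choice covers any convex $\Lambda$-Lipschitz total cost of decisions in compact convex sets. The state is then the list of past decisions.
- In the inventory model of Bertsimas and Villalobos Carballo (2023), take the state to be the stock after ordering, indexed by $0$, together with the latest orders. The holding and backorder rates are $2$ and $1$, and each order and each sum of two consecutive orders is capped. Then $|\pi_0|\le|p_0|+2$ and $|\pi_i|\le|p_0|+|p_i|$. So the boxes $|p_0|\le2(T-t)$, $|p_i|\le(T-t)^2$ suffice.

**Theorem 1.** *Under Assumptions 1–3, the policy $\hat\sigma$ is feasible. For every law of $z$ and every certificate $G$,*
$$\mathbb E\,\mathcal E(\hat\sigma)\le G_0(s_0)+\sum_{t=1}^{T-1}\left(\alpha_t(G)+\frac{\Delta_t(3B_t+R_t)}{\sqrt N}\right).\tag{9}$$
*In particular,*
$$\mathbb E\,\mathcal E(\hat\sigma)-\mathcal E^*\le\sum_{t=1}^{T-1}\left(\alpha_t(G^*)+\frac{\Delta_t(3B_t+R_t)}{\sqrt N}\right).\tag{10}$$

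*Proof.* See Appendix B.

Each approximation error enters (10) with coefficient one. If the RKHS balls contain solutions of (5), the excess cost is $O(\sum_t\Delta_t(B_t+R_t)/\sqrt N)$, with no other dependence on the dimension of the states or the data. The first corollary shows that the guarantees of ordinary decision rules are retained, now with exact feasibility.

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) Let $\sigma$ be a feasible policy with $\|\sigma_t\|_{\mathcal H_t}\le B_t$ for $t<T$, where $\sigma_t$ is viewed as constant in $p$. Then*
$$\mathbb E\,\mathcal E(\hat\sigma)\le\mathcal E(\sigma)+\sum_{t<T}\frac{\Delta_t(3B_t+R_t)}{\sqrt N}.$$

*(b) If the kernels are fixed and universal, $B_t\to\infty$ and $B_t/\sqrt N\to0$, then $\mathbb E|\mathcal E(\hat\sigma)-\mathcal E^*|\to0$.*

*Proof.* See Appendix B.

In the next two corollaries, $d_t=d$, $R_t=R$ and $\Delta_t=\Delta$ for $t<T$. The first uses a summary $\zeta_t=\zeta_t(z_{1:t})$ of the history, such as a Markov state or a vector of forecasts.

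**Corollary 2.** *Let Assumptions 1–3 hold, and let $\zeta_t$ take values in the unit ball of $\mathbb R^q$. Suppose that $G_t^*(y)-G_t^*(y')$ is an $L$-Lipschitz function of $\zeta_t$ for all $y,y'\in S_t$. Put $D=d+q$ and $\xi=((p-p_t^1)/\Delta,\zeta_t)$. Use the Gaussian kernel $\exp(-\|\xi-\xi'\|^2/(4\tau^2))$ with $\tau=2N^{-1/(D+2)}$, and take $B_t=RN^{D/(2D+4)}$. Then*
$$\mathbb E\,\mathcal E(\hat\sigma)-\mathcal E^*\le9\sqrt D\,(L+2R\Delta)\,T\,N^{-1/(D+2)}.$$

*Proof.* See Appendix B.

The exponent does not depend on $T$, and the optimal policy may be discontinuous.

For the last corollary, suppose that $S_t$ and $P_t$ are boxes and that $\zeta_t$ takes at most $m$ values. Let $\ell=\lceil\log_2\sqrt N\rceil$. Let $\mathcal I_{t,i}$ consist of the dyadic subintervals of levels $0,\dots,\ell$ of the $i$th side of $P_t$, so that each level is a partition of that side. Define
$$K_{t,i}(x,x')=\frac{\mathbf 1\{\zeta_t=\zeta_t'\}}{\ell+1}\sum_{I\in\mathcal I_{t,i}}\mathbf 1_I(p_i)\mathbf 1_I(p_i').\tag{11}$$

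**Corollary 3.** *Let Assumptions 1–3 hold. Use the kernels (11) and $B_t=3R(\ell+1)\sqrt m$. For every finite certificate of the form $G_t(y)=\sum_iG_{t,i}(y_i,\zeta_t)$,*
$$\mathbb E\,\mathcal E(\hat\sigma)\le G_0(s_0)+6\,T\Delta R\,\log_2(16N)\sqrt{m/N}.$$

*Proof.* See Appendix B.

For one item driven by a Markov chain with $m$ states, $G^*$ has this form, so the comparison is with $\mathcal E^*$. For many items that share a capacity, any fixed division of the capacity gives such a certificate, namely the sum of the single-item optimal cost-to-go functions. The method therefore competes with the best division followed by optimal control of every item, without exponential dependence on the number of items.

**Remark 1.** The proof of Theorem 1 uses the kernel update only through the regret bound of Lemma 3 and the bound $\|f_t^n(x)\|\le B_t$. Any online learner with such bounds can replace it. For example, suppose that each $G_t^*$ is uniformly within $\beta_t$ of one of $m$ known continuous convex functions. Run exponential weights over their $m$ target maps, with $B_t=R_t$. Its regret is at most $\Delta_tR_t\sqrt{2N\ln m}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). The excess cost is then at most
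$$\sum_{t<T}\left(2\beta_t+\frac{\Delta_tR_t(2+\sqrt{2\ln m})}{\sqrt N}\right),$$
without a search over the $m^{T-1}$ combinations.

**Proposition 1.** *For every $N$ and $T\ge2$, there is a family of instances on which Theorem 1 gives excess cost at most $8(T-1)/\sqrt N$. Every method has expected excess cost at least $(T-1)/(6\sqrt N)$ on some instance of this family.*

*Proof.* See Appendix C.

## 6 Complexity Analysis

Let $M\le N$ bound the number of kernel centers stored at a stage.

***Space:*** An iterate stores at most $M$ centers and $d_tM$ coefficients at stage $t$. The output index can be drawn in advance, so only one iterate is needed.

***Time:*** For each path and stage, Algorithm 1 solves $N$ stage problems, makes $N$ projections onto $P_t$, and evaluates $f_t$ a total of $N$ times. Apart from the optional pruning, training uses at most $TN^2$ stage problems and $O(N^2M\sum_td_t)$ kernel evaluations.

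For a scalar state, bisection reduces the number of stage problems to $O(TN\log N)$. Write $P_t=[p_-,p_+]$ and $e(p)=f_t(p)-y(p)$, where $y(p)$ is the minimizer returned by the solver.

- If $e(p_-)\ge0$, use the single price $p_-$.
- Otherwise, if $e(p_+)\le0$, use the single price $p_+$.
- Otherwise, bisect to find $p<p'$ with $e(p)<0\le e(p')$ and $p'-p\le\Delta_t/\sqrt N$. Weight these two prices so that the mean of $e$ is zero.

In each case the inequality of Lemma 2 holds with the weighted average. Using the same weights in both algorithms leaves the other proofs unchanged.

## 7 Comparison with Ordinary Decision Rules

Let $T$ be even, and let $z$ be uniform on $\{-1,1\}^T$. An instance is specified by $a\in\{-1,1\}^T$. A supplier can deliver up to one unit in period $t$ when the observed signal $z_t$ equals $a_t$. The buyer wants $T/2$ units in total:
$$\min\ \mathbb E\Big|\sum_{t=1}^Tu_t-\frac T2\Big|\qquad\text{subject to}\qquad 0\le u_t(z_{1:t})\le\mathbf 1\{z_t=a_t\}.\tag{12}$$
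It is optimal to buy whenever possible until the total is reached. The optimal cost $\mathcal E^*$ does not depend on $a$ and lies in $[\sqrt T/7,\sqrt T/4]$, as shown in Appendix C.

To include rules that violate the constraints, define
$$\mathcal L_a(u)=\mathbb E\Big[\Big|\sum_tu_t-\frac T2\Big|+2\sum_t\operatorname{dist}\big(u_t,[0,\mathbf 1\{z_t=a_t\}]\big)\Big].$$
For a feasible rule this is its expected cost.

**Theorem 2.** *Let $W$ be any linear space of functions of $z$ that contains the constants and has dimension at most $M$, where $\ln M\le T/8-8$. For $a$ uniform on $\{-1,1\}^T$,*
$$\mathbb E_a\inf_{u:\ \sum_tu_t\in W}\mathcal L_a(u)\ \ge\ \left(1+\frac1{56(8+\ln M)}\right)\mathcal E^*.$$

*Proof.* See Appendix C.

The proof is an $L^1$ counterpart of the lower bounds for approximating a single neuron by Yehudai and Shamir (2019) and Kamath et al. (2020). The theorem covers affine, polynomial, lifted and kernel rules.

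**Corollary 4.** *(a) Fix any kernels $K_1,\dots,K_T$. Consider any method that outputs $u_t\in\operatorname{span}\{K_t(z^n_{1:t},\cdot):n\le N\}$. If $\mathbb E\,\mathcal L_a(u)\le(1+\epsilon)\mathcal E^*$ for every $a$, then*
$$TN+1\ge\exp\left(\min\Big\{\frac1{56\epsilon},\frac T8\Big\}-8\right).$$
*For kernels invariant under simultaneous coordinate sign changes, including Gaussian and polynomial kernels, the same bound follows from success on any single $a$.*

*(b) On every instance $a$, Algorithm 2 with the kernel (11) and $m=1$ returns a feasible policy with*
$$\mathbb E\,\mathcal E(\hat\sigma)\le\left(1+\frac{84\,T^{3/2}\log_2(16N)}{\sqrt N}\right)\mathcal E^*.$$

*Proof.* See Appendix C.

Part (a) applies to the rules computed by the method of Bertsimas and Villalobos Carballo (2023), started at zero, for any step sizes, penalties and pruning. At relative accuracy $1/T$ they need $e^{\Omega(T)}$ paths, whereas Algorithm 2 needs $O(T^5\log^2T)$. The lower bound concerns rules that are linear in their parameters. It does not cover a nonlinear operation, such as clipping, applied to their outputs.

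## 8 Conclusion

We showed that adding a price to the input of a kernel rule reduces convex multistage learning to a sum of one-stage approximation problems. The resulting method is feasible on every path, needs only historical trajectories, and can use exponentially fewer of them than any ordinary kernel rule.

The result does not make every multistage problem tractable. The targets can be hard to approximate in high dimension, and the price sets can be large when the dynamics expand perturbations. Our results are theoretical, and the practical performance of the method remains to be tested.

## References

Barty K, Roy J-S, Strugarek C (2009) A stochastic gradient type algorithm for closed-loop problems. Mathematical Programming 119.

Bertsimas D, Koduri N (2022) Data-driven optimization: a reproducing kernel Hilbert space approach. Operations Research 70.

Bertsimas D, Villalobos Carballo K (2023) Multistage stochastic optimization via kernels. arXiv:2303.06515.

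Bodur M, Luedtke J (2022) Two-stage linear decision rules for multi-stage stochastic programming. Mathematical Programming 191.

Cesa-Bianchi N, Lugosi G (2006) Prediction, Learning, and Games. Cambridge University Press.

Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Eberts M, Steinwart I (2013) Optimal regression rates for SVMs using Gaussian kernels. Electronic Journal of Statistics 7.

Foster DP, Hart S (2021) Forecast hedging and calibration. Journal of Political Economy 129.

Kamath P, Montasser O, Srebro N (2020) Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT.

Koppel A, Warnell G, Stump E, Ribeiro A (2019) Parsimonious online learning with kernels via sparse projections in function space. Journal of Machine Learning Research 20.

Lan G, Zhou Z (2021) Dynamic stochastic approximation for multi-stage stochastic optimization. Mathematical Programming 187.

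Leclère V (2026) SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Leclère V, Carpentier P, Chancelier J-P, Lenoir A, Pacaud F (2020) Exact converging bounds for stochastic dual dynamic programming via Fenchel duality. SIAM Journal on Optimization 30.

Munos R, Szepesvári C (2008) Finite-time bounds for fitted value iteration. Journal of Machine Learning Research 9.

Nascimento J, Powell WB (2013) An optimal approximate dynamic programming algorithm for concave, scalar storage problems with vector-valued controls. IEEE Transactions on Automatic Control 58.

Park H, Hanasusanto GA (2024) Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299.

Pereira MVF, Pinto LMVG (1991) Multi-stage stochastic optimization applied to energy planning. Mathematical Programming 52.

Shapiro A, Dentcheva D, Ruszczyński A (2014) Lectures on Stochastic Programming, 2nd edn. SIAM.

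Tsitsiklis JN, Van Roy B (2001) Regression methods for pricing complex American-style options. IEEE Transactions on Neural Networks 12.

Vovk V, Takemura A, Shafer G (2005) Defensive forecasting. AISTATS.

Weisz G, Amortila P, Szepesvári C (2021) Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT.

Yehudai G, Shamir O (2019) On the power and limitations of random features for understanding neural networks. NeurIPS.

Zhang BH, Anagnostides I, Tewolde E, Berker RE, Farina G, Conitzer V, Sandholm T (2025) Expected variational inequalities. ICML.

Zhang J, Jaillet P (2025) Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. ICML.

## Appendix A: Lemmas

Assumptions 1–3 are in force throughout. By the reproducing property, $\|f(x)\|\le\|f\|_{\mathcal H_t}$ for $f\in\mathcal H_t$. The first lemma is the bound of Zinkevich (2003) with inexact steps.

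**Lemma 1.** *Let $\mathcal C$ be a closed convex subset of a Hilbert space, with diameter at most $\rho$. Let $g^1,\dots,g^N$ be arbitrary vectors of norm at most $\Gamma$. Suppose that $x^j\in\mathcal C$ and $\|x^{j+1}-\Pi_{\mathcal C}(x^j-\gamma g^j)\|\le\epsilon$ for all $j$. Then, for every $x\in\mathcal C$,*
$$\sum_{j=1}^N\langle g^j,x^j-x\rangle\le\frac{\|x^1-x\|^2}{2\gamma}+\frac{\gamma N\Gamma^2}2+\frac{N\rho\epsilon}\gamma.$$

*Proof.* Moving a point within $\mathcal C$ by at most $\epsilon$ changes its squared distance to $x$ by at most $2\rho\epsilon$. Since projection is nonexpansive,
$$\|x^{j+1}-x\|^2\le\|x^j-x\|^2-2\gamma\langle g^j,x^j-x\rangle+\gamma^2\Gamma^2+2\rho\epsilon.$$
Sum over $j$ and divide by $2\gamma$. ∎

**Lemma 2.** *If $\|f_t\|_{\mathcal H_t}\le B_t$, then on every path, and simultaneously for all $\pi\in P_t$, Algorithm 1 satisfies*
$$\operatorname{avg}_j\big\langle p_t^j-\pi,\ f_t(p_t^j)-y_t^j\big\rangle\le\frac{\Delta_t(B_t+R_t)}{\sqrt N}.$$

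*Proof.* Apply Lemma 1 with $\mathcal C=P_t$, $g^j=f_t(p_t^j)-y_t^j$, $\Gamma=B_t+R_t$, $\gamma=\gamma_t$ and $\epsilon=0$. ∎

Because Lemma 2 holds for all $\pi$ at once, it applies to $\pi=\pi_{t+1}$. This is so even though $\pi_{t+1}$ depends on the decision $s_t$ and on later data.

**Lemma 3.** *For every $f\in\mathcal H_t$ with $\|f\|_{\mathcal H_t}\le B_t$, Algorithm 2 satisfies*
$$\frac1N\sum_{n=1}^N\langle g_t^n,f_t^n-f\rangle_{\mathcal H_t}\le\frac{2\Delta_tB_t}{\sqrt N}.$$

*Proof.* By Assumption 3 and convexity, $\pi_{t+1}\in P_t$. Hence $\|g_t^n\|_{\mathcal H_t}\le\Delta_t$. Apply Lemma 1 to the ball of radius $B_t$, with $x^1=0$, $\rho=2B_t$, $\gamma=\eta_t$ and $\epsilon=B_t/(2N)$. Its three terms are at most $\frac12$, $\frac12$ and $1$ times $\Delta_tB_t\sqrt N$. ∎

The next lemma is the main step.

**Lemma 4.** *Fix functions $f_t$, a certificate $G$, and maps $Y_t(p,z_{1:t})\in S_t$ with $\mathbb E\sup_p\operatorname{gap}_t(Y_t(p),p)<\infty$ for $t<T$. Run Algorithm 1 on a random path, and put $Y_t^j=Y_t(p_t^j)$. Then $\sigma[f]$ is feasible, and*
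$$\mathcal E(\sigma[f])\le G_0(s_0)+\sum_{t<T}\mathbb E\operatorname{avg}_j\Big[\operatorname{gap}_t(Y_t^j,p_t^j)+\big\langle p_t^j-\pi_{t+1},\,Y_t^j-y_t^j\big\rangle\Big].$$

*Proof.* At stage $T$, put $p_T^j=0$, $y_T^j=Y_T^j=s_T$ and $\pi_T^j=\pi_T$ for all $j$. The gap at that stage is zero. Define $\bar Y_t=\operatorname{avg}_jY_t^j\in S_t$ and $\bar Y_0=s_0$.

Convexity of $c_t$ and optimality of $y_t^j$ give
$$c_t(s_{t-1},s_t)\le\operatorname{avg}_jc_t(s_{t-1},y_t^j)=\operatorname{avg}_j\big[Q_t(s_{t-1},p_t^j)-\langle p_t^j,y_t^j\rangle\big].\tag{13}$$
The right side is finite on every path, which proves feasibility.

Apply (4) with $s'=\bar Y_{t-1}$:
$$Q_t(s_{t-1},p_t^j)\le Q_t(\bar Y_{t-1},p_t^j)-\langle\pi_t^j,\bar Y_{t-1}-s_{t-1}\rangle.\tag{14}$$

Almost surely, every $G_t(Y_t^j)$ is finite. By the definition of the gap, every $y\in S_t$ satisfies
$$\langle p_t^j,y\rangle\le G_t(y)-G_t(Y_t^j)+\langle p_t^j,Y_t^j\rangle+\operatorname{gap}_t(Y_t^j,p_t^j).$$
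Add $c_t(\bar Y_{t-1},y)$ to both sides and take infima over $y$. Writing $V_t(s)=\inf_y\{c_t(s,y)+G_t(y)\}$, we obtain
$$Q_t(\bar Y_{t-1},p_t^j)\le V_t(\bar Y_{t-1})-G_t(Y_t^j)+\langle p_t^j,Y_t^j\rangle+\operatorname{gap}_t(Y_t^j,p_t^j).\tag{15}$$

Combine (13)–(15), and use $\operatorname{avg}_jG_t(Y_t^j)\ge G_t(\bar Y_t)$:
$$\begin{aligned}c_t(s_{t-1},s_t)\le{}&V_t(\bar Y_{t-1})-G_t(\bar Y_t)+\operatorname{avg}_j\operatorname{gap}_t(Y_t^j,p_t^j)\\&+\operatorname{avg}_j\langle p_t^j,Y_t^j-y_t^j\rangle-\langle\pi_t,\bar Y_{t-1}-s_{t-1}\rangle.\end{aligned}\tag{16}$$

Now sum (16) over $t$. We have $\bar Y_t-s_t=\operatorname{avg}_j(Y_t^j-y_t^j)$, together with $\bar Y_0=s_0$ and $p_T^j=0$. The terms on the second line therefore sum to
$$\sum_{t<T}\operatorname{avg}_j\langle p_t^j-\pi_{t+1},Y_t^j-y_t^j\rangle.$$

Finally, $\bar Y_{t-1}$ is a function of $z_{1:t-1}$. Thus (6) gives
$$\mathbb E\,V_t(\bar Y_{t-1})\le\mathbb E\,G_{t-1}(\bar Y_{t-1})<\infty.$$
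The expectation of $\sum_t[V_t(\bar Y_{t-1})-G_t(\bar Y_t)]$ is then bounded by a telescoping sum equal to $G_0(s_0)$. ∎

## Appendix B: Main Theorems

**Proof of Theorem 1.** Feasibility follows from (13). For (9), we may assume that every $\alpha_t(G)$ is finite. For each $t<T$, fix a pair $(f_t^\circ,Y_t)$ that is admissible in (7) and has a finite objective value $a_t$.

The iterate $f^n$ is independent of $z^n$. We may therefore apply Lemma 4 conditionally on $f^n$, with $z^n$ as the random path. Split
$$Y_t^j-y_t^j=\big[Y_t^j-f_t^\circ(p_t^j)\big]+\big[f_t^\circ(p_t^j)-f_t^n(p_t^j)\big]+\big[f_t^n(p_t^j)-y_t^j\big].$$

Since $\|p_t^j-\pi_{t+1}\|\le\Delta_t$, the gap and the first bracket together contribute at most $a_t$ in expectation. By Lemma 2, the third bracket contributes at most $\Delta_t(B_t+R_t)/\sqrt N$.

For the second bracket, the index in Step 2 of Algorithm 2 is uniform and is drawn after the policy has been run. The reproducing property gives
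$$\mathbb E\operatorname{avg}_j\big\langle p_t^j-\pi_{t+1},\,f_t^\circ(p_t^j)-f_t^n(p_t^j)\big\rangle=\mathbb E\langle g_t^n,f_t^n-f_t^\circ\rangle_{\mathcal H_t}.$$
By Lemma 3, the average of this quantity over $n$ is at most $2\Delta_tB_t/\sqrt N$. Hence
$$\frac1N\sum_{n=1}^N\mathbb E\,\mathcal E(\sigma[f^n])\le G_0(s_0)+\sum_{t<T}\left(a_t+\frac{\Delta_t(3B_t+R_t)}{\sqrt N}\right).$$
The left side equals $\mathbb E\,\mathcal E(\hat\sigma)$. Taking infima over the pairs proves (9), and choosing $G=G^*$ proves (10). ∎

**Proof of Corollary 1.** Let $\sigma$ be a feasible policy. Set $G_T=0$ and, for $t<T$,
$$G_t(y)=\begin{cases}\mathbb E_t\sum_{r>t}c_r(\sigma_{r-1},\sigma_r),&y=\sigma_t,\\+\infty,&\text{otherwise.}\end{cases}$$
Choosing $y=\sigma_t$ in (6) shows that $G$ is a certificate of value $\mathcal E(\sigma)$. The map $Y_t(p)=\sigma_t$ has zero gap, so
$$\alpha_t(G)\le\Delta_t\inf_{\|f\|_{\mathcal H_t}\le B_t}\mathbb E\sup_p\|\sigma_t-f(p)\|.\tag{17}$$

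*Part (a).* The right side of (17) is zero, and Theorem 1 applies.

*Part (b).* The bounded Borel function $\sigma_t$ can be approximated in $L^1$ by continuous functions of $z_{1:t}$. By universality, each of these can be approximated by elements of $\mathcal H_t$, uniformly in $(p,z_{1:t})$. So (17) tends to zero as $B_t\to\infty$.

Theorem 1 now gives $\limsup_N\mathbb E\,\mathcal E(\hat\sigma)\le\mathcal E(\sigma)$ for every feasible $\sigma$. Since $\hat\sigma$ is feasible, $\mathcal E(\hat\sigma)\ge\mathcal E^*$, and the claim follows. ∎

**Proof of Corollary 2.** We use the standard Gaussian convolution construction (Eberts and Steinwart 2013). Convexity takes the place of smoothness of the function being approximated.

Fix $t$ and put $C=L+2R\Delta$. The attainable values of $\xi$ form a set $\Xi$ contained in the ball of radius $2$. Choose a finite $\tau$-net of $\Xi$ consisting of points of $\Xi$. For each net point $\nu$, choose a minimizer $y_\nu$ of (5) at $\nu$. Comparing the two objectives shows that the gap of $y_\nu$ at $\xi\in\Xi$ is at most $C\|\nu-\xi\|$.

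For $v\in\mathbb R^D$, let $\nu(v)$ be a nearest net point, with a fixed rule for ties. For $\xi\in\Xi$ we have
$$\|\nu(v)-\xi\|\le2\|v-\xi\|+\tau.$$
Let $w$ be a standard Gaussian vector in $\mathbb R^D$. Put $h(v)=y_{\nu(v)}\mathbf 1\{\|v\|\le3\}$, and define
$$Y(\xi)=\mathbb E_w\,y_{\nu(\xi+\tau w)},\qquad f(\xi)=\mathbb E_w\,h(\xi+\tau w).$$
By convexity, $Y(\xi)\in S_t$ and its gap is at most $C\tau(2\sqrt D+1)$. Moreover,
$$\|Y(\xi)-f(\xi)\|\le R\,\mathbb P(\tau\|w\|>1)\le R\tau\sqrt D.$$

Let $\phi_\tau$ be the density of $\tau w$. The kernel has the feature map $\xi\mapsto(4\pi\tau^2)^{D/4}\phi_\tau(\xi-\cdot)$ into $L^2(\mathbb R^D)$. Therefore
$$\|f\|_{\mathcal H_t}^2\le(4\pi\tau^2)^{-D/2}\int\|h\|^2\le(4\pi\tau^2)^{-D/2}\,6^DR^2\le R^2(2/\tau)^D=B_t^2.$$

It follows that
$$\alpha_t(G^*)\le\tfrac72C\tau\sqrt D=7C\sqrt D\,N^{-1/(D+2)}.$$
The estimation term is at most $4\Delta B_t/\sqrt N\le2CN^{-1/(D+2)}$. Substitute these bounds into (10). ∎

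**Proof of Corollary 3.** Fix $t$. Let $r_i$ be the largest value of $|y_i|$ on $S_t$, and let $\delta_i$ be the length of the $i$th side of $P_t$. Since both sets are boxes, $\sum_ir_i^2\le R^2$ and $\sum_i\delta_i^2\le\Delta^2$.

On each dyadic interval of level $\ell$, define $Y_i(p_i,\zeta)$ to be a minimizer of $G_{t,i}(y_i,\zeta)-p_i'y_i$, where $p_i'$ is the left endpoint. The gap of $Y$ is at most
$$\sum_i2r_i\delta_i2^{-\ell}\le\frac{2R\Delta}{\sqrt N}.$$

Minimizers at distinct prices are ordered in the same way as the prices. For fixed $\zeta$, the function $Y_i$ is therefore a nondecreasing step function. It is the sum of a constant of size at most $r_i$ and indicators of terminal intervals, with nonnegative weights totaling at most $2r_i$.

Each of these indicators, and the constant function $1$, is a sum of at most $\ell+1$ distinct dyadic indicators. Each thus has RKHS norm at most $\ell+1$. Functions supported on different values of $\zeta$ are orthogonal, so
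$$\|Y\|_{\mathcal H_t}^2\le9m(\ell+1)^2\sum_ir_i^2\le B_t^2.$$

Take $f=Y$ in (7). The contribution of stage $t$ to (9) is at most
$$\frac{\Delta R\big(3+9(\ell+1)\sqrt m\big)}{\sqrt N}\le12\Delta R(\ell+1)\sqrt{m/N}.$$
Finally, $\ell+1\le\frac12\log_2(16N)$. ∎

## Appendix C: Lower Bounds

**Proof of Proposition 1.** Let $S_t=[-1,1]$, $c_1=0$ and $c_{t+1}=z_{t+1}s_t$. Let the $z_t$ be independent signs with means $\theta_t\mu$, where $\theta_t\in\{-1,1\}$ and $\mu=1/(4\sqrt N)$.

We may take $P_t=[-1,1]$ for $t<T$. An optimal policy is $s_t=-\theta_{t+1}$. With the constant kernel and $B_t=1$, Corollary 1(a) gives the upper bound.

For the lower bound, draw the $\theta_t$ independently and uniformly. Only the $N$ training values of $z_{t+1}$ carry information about $\theta_{t+1}$ when $s_t$ is chosen. Their two possible laws have relative entropy
$$N\mu\ln\frac{1+\mu}{1-\mu}\le\frac3{16}.$$
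By Pinsker's inequality, their total variation distance is at most $1/3$. The expected excess cost of choosing $s_t$ is therefore
$$\mu\,\mathbb E[1+\theta_{t+1}s_t]\ge\frac{2\mu}3.$$
Sum over $t<T$. ∎

For problem (12), put
$$H=\langle a,z\rangle,\qquad h_a=\frac{H-|H|}4.$$
The total available supply is $X=(T+H)/2$, and $\min(T/2,X)=T/2+h_a$. Hence
$$\mathcal E^*=\mathbb E(T/2-X)^+=\|h_a\|_1=\tfrac14\mathbb E|H|.$$
Since $\mathbb EH^2=T$ and $\mathbb EH^4\le3T^2$, Hölder's inequality gives $\sqrt{T/3}\le\mathbb E|H|\le\sqrt T$. This proves the bounds on $\mathcal E^*$ stated in Section 7.

**Lemma 5.** *Let $32\le k\le T/2$, $\theta=\sqrt{k/T}$ and $\psi_a=\cos(\theta H)$. Then*

*(a) $\mathbb E[h_a\psi_a]\ge\sqrt T/(28k)$;*

*(b) if $\Pi$ is the orthogonal projection onto a fixed space of functions of dimension at most $M$, then $\mathbb E_a\|\Pi\psi_a\|_2^2\le Me^{-k}$.*

*Proof.* Put $\varphi(x)=\mathbb E\cos(xH)=\cos^Tx$, which is nonnegative because $T$ is even. We have $\theta\le\pi/4$ and $\varphi(\theta)\le e^{-k/2}$.

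*Part (a).* Fejér's identity for the integer $H$ is
$$|H|=\frac1\pi\int_0^\pi\frac{1-\cos xH}{1-\cos x}\,dx.$$
Since $\mathbb E[H\cos\theta H]=0$, it gives
$$4\,\mathbb E[h_a\psi_a]=\frac1\pi\int_0^\pi\frac{\frac12\varphi(\theta+x)+\frac12\varphi(\theta-x)-\varphi(\theta)}{1-\cos x}\,dx.$$

We have $\varphi''(x)=T\cos^{T-2}x\,(T\sin^2x-1)$. So $\varphi$ is convex on $[\theta/2,3\theta/2]$, and the integrand is nonnegative for $x\le\theta/2$.

On $[\theta/2,\pi]$, the integral of the negative term has absolute value
$$\varphi(\theta)\cot(\theta/4)\le4e^{-k/2}/\theta.$$
On the subinterval $[\theta-T^{-1/2},\theta]$, we have $\varphi(\theta-x)\ge(1-\frac1{2T})^T\ge\frac12$ and $1-\cos x\le\theta^2/2$. So the positive terms contribute at least $1/(2\theta^2\sqrt T)$. Altogether,
$$4\,\mathbb E[h_a\psi_a]\ge\frac{\sqrt T}{\pi k}\Big(\frac12-4\sqrt k\,e^{-k/2}\Big)\ge\frac{\sqrt T}{7k}.$$

*Part (b).* Write $\chi_U(z)=\prod_{t\in U}z_t$. Expanding $\prod_t(\cos\theta+\mathrm i\,a_tz_t\sin\theta)$ and taking real parts gives
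$$\psi_a(z)=\sum_Ub_U\chi_U(a)\chi_U(z),\qquad |b_U|\le\cos^T\theta\le e^{-k/2}.$$
For any $e$ with $\|e\|_2=1$, orthonormality of the characters gives
$$\mathbb E_a\langle e,\psi_a\rangle^2=\sum_Ub_U^2\langle e,\chi_U\rangle^2\le e^{-k}.$$
Sum over an orthonormal basis of the range of $\Pi$. ∎

**Proof of Theorem 2.** Let $s=\sum_tu_t$. The total constraint violation is at least $(s-X)^+$. Considering the cases $X\ge T/2$ and $X<T/2$ separately gives
$$|s-T/2|+2(s-X)^+\ge(T/2-X)^++|s-\min(T/2,X)|.$$
Since $W$ contains the constants, every rule with $s\in W$ satisfies
$$\mathcal L_a(u)-\mathcal E^*\ge\min_{v\in W}\|v-h_a\|_1.\tag{18}$$
Let $v_a$ attain this minimum. Comparison with $v=0$ gives $\|v_a\|_1\le2\|h_a\|_1\le\sqrt T/2$.

Set $k=32+4\ln M$, so that $32\le k\le T/2$. By Auerbach's lemma, $(W,\|\cdot\|_1)$ has a basis of unit vectors whose coordinate functionals have norm one. Let $\omega$ be the sum of the absolute values of these basis functions. Then $\mathbb E\omega\le M$, and
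$$|v(z)|\le\omega(z)\|v\|_1\qquad\text{for all }v\in W.$$

Let $A=\{\omega\le e^{k/2}\}$, which does not depend on $a$. We have
$$\mathbb P(A^c)\le Me^{-k/2},\qquad\|v_a\mathbf 1_A\|_2\le e^{k/4}\|v_a\|_1\le\tfrac12e^{k/4}\sqrt T.$$

Let $\Pi$ be the orthogonal projection onto $\{v\mathbf 1_A:v\in W\}$. Since $|\psi_a|\le1$,
$$\begin{aligned}\|h_a-v_a\|_1&\ge\mathbb E\big[\mathbf 1_A(h_a-v_a)\psi_a\big]\\&\ge\mathbb E[h_a\psi_a]-\|h_a\|_2\sqrt{\mathbb P(A^c)}-\|v_a\mathbf 1_A\|_2\,\|\Pi\psi_a\|_2.\end{aligned}$$
Average over $a$, and use $\|h_a\|_2\le\sqrt T/2$ together with Lemma 5:
$$\mathbb E_a\|h_a-v_a\|_1\ge\sqrt T\left(\frac1{28k}-\sqrt M\,e^{-k/4}\right).$$

Here $\sqrt Me^{-k/4}=e^{-8}/\sqrt M$. This is at most $1/(56k)$, because $k\le32\sqrt M$ and $56\cdot32<e^8$. The average of (18) is therefore at least
$$\frac{\sqrt T}{56k}\ge\frac{\mathcal E^*}{14k}=\frac{\mathcal E^*}{56(8+\ln M)}.\qquad∎$$

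**Proof of Corollary 4.** *Part (a).* Given the training paths, let $W$ be spanned by the constants and the $TN$ kernel sections. The law of the training paths does not depend on $a$. Put $M=TN+1$.

If $\ln M>T/8-8$, the claimed bound already holds. Otherwise, apply Theorem 2 conditionally on the paths and take expectations. This gives $\epsilon\ge1/(56(8+\ln M))$, which implies the claim.

For invariant kernels, the map $z\mapsto(a_tz_t)_t$ preserves the law of $W$ and transforms instance $a$ into instance $(1,\dots,1)$. So the expectation over the training paths of the right side of (18) is the same for every $a$.

*Part (b).* Take $s_t=\sum_{r\le t}u_r$ and $S_t=[0,t]$, with $P_t=[-1,1]$ for $t<T$. For these stages,
$$Q_t(s,p)=ps+\min(p,0)\mathbf 1\{z_t=a_t\},$$
so $p$ is a multiplier. The function $Q_T(\cdot,0)$ is $1$-Lipschitz. Thus Assumptions 1–3 hold with $R=T$ and $\Delta=2$.

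By independence, $G_t^*$ does not depend on $z$. Corollary 3 with $d=m=1$ bounds the excess cost by $12T^2\log_2(16N)/\sqrt N$. Divide by $\mathcal E^*\ge\sqrt T/7$. ∎
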